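# Repeated Analysis of Long-Term Survivors: Multiplicative Chaos and the Minimax Cost of Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials with long-term survivors are often reported at several data cutoffs while late failures are still occurring. We determine the joint behavior, across such cutoffs, of the nonparametric estimators of the cure rate, the susceptible survival function and the susceptible tau process. We assume Poisson accrual of order $n$ patients, at a rate that is positive and regular when the trial opens, and hazards that are positive and Lipschitz up to the last cutoff. Each estimator is centered at the value identified at its cutoff. The errors are then log-correlated in calendar time, and the usual group sequential theory fails. Wald statistics at finitely many fixed cutoffs are asymptotically independent. For $n^{\kappa+o(1)}$ equally spaced cutoffs with $0<\kappa<1/2$, the false rejections at the Bonferroni level converge to a Cox process driven by Gaussian multiplicative chaos, with explicit constants. For $1/2\le\kappa<1$, the smallest p-value stays at $n^{-1/2+o_P(1)}$. This transition is a property of the statistical problem itself. For $0<\kappa<1$, the smallest simultaneous error attainable in real time, over shrinking sup-norm neighborhoods of the hazards, is asymptotically $\sigma(s)\sqrt{\min(\kappa,1/2)}\,\log n/\sqrt n$ at cutoff $s$, with $\sigma$ explicit. A slightly truncated Kaplan–Meier estimator attains it.

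**Keywords:** Cure mixture model, Gaussian multiplicative chaos, Group sequential analysis, Insufficient follow-up, Kaplan–Meier estimator, Minimax constant, Staggered entry, Tau process

## 1 Introduction

Evidence that a therapy produces durable survival accumulates slowly, so the same trial is analyzed again as follow-up grows. The reports of CheckMate 067 include one at four years and one at six and a half years [2, 3]. Each report shows a new Kaplan–Meier (KM) plateau, which is read as an estimate of the cure rate.

Tai, Wang and Wells [1] proposed three estimands for such trials: the cure rate, the survival function of the susceptible patients, and a tau process comparing the susceptible patients of two groups. All three estimators depend on the plateau. Their asymptotic normality was established for one analysis, under sufficient follow-up and Gill's integrability condition [4, 5]; see [6] for a survey. In practice, susceptible patients are usually still failing at the cutoff [7]. The resulting bias has been studied, for example in [8]. Our subject is the random error, and what becomes of it when the analysis is repeated or the cutoff is chosen after seeing the data. This question remains when there is no bias at all, as in testing that two susceptible groups have the same survival distribution.

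For the log-rank statistic, for landmark survival probabilities, and for efficient root-$n$ estimators in general, successive analyses are governed by Brownian motion [9–11]. Recent work on pairwise effects and restricted means lets the time horizon change between finitely many analyses and accounts for the resulting covariance [12, 13]. Musta and Patilea [14] construct confidence sequences for cure models under sufficient follow-up, with records that arrive one at a time and are not revised. We know of no sequential theory for estimands that use the KM curve up to the end of follow-up, where the risk set runs out.

Section 2 develops such a theory. Brownian motion is replaced by a log-correlated field (Theorem 1). False findings follow the multiplicative chaos of this field (Theorem 2), and the effect of adding analyses saturates at about $\sqrt n$ cutoffs (Theorem 3). The same chaos arises as an average of likelihood ratios, which yields a lower bound for every estimator and the exact minimax constant (Theorem 4). Section 3 treats the two-sample estimands and gives an exact permutation test. All proofs are in the Supplementary Material.

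Several ideas come from other fields. Multiplicative chaos is due to Kahane [15], and our moment bound adapts the scale decompositions used for cascades, as in [16]. Saturation of extremes is known as freezing [17, 18]. Cox limits driven by a subcritical martingale occur for two-speed branching Brownian motion [19]. Exponential tilting of self-normalized sums is used in [20], and cascades appear as likelihood ratios in [21]. Logarithmic losses in the rate of a single inverse-weighted estimator are also known [22].

## 2 Monitoring the Cure Rate and the Susceptible Survival Function

### 2.1 The Cure Mixture Framework under Staggered Entry

Let $T\in(0,\infty]$ have survival function $S=1-F$, hazard $\lambda$ and cumulative hazard $\Lambda$. Write $S=\eta+(1-\eta)S_a$, where $\eta=\Pr(T=\infty)$ is the cure rate and $S_a=1-F_a$ is the susceptible survival function, with right endpoint $\zeta$. We use a group index $\ell$, which takes one value in the one-sample problem and the values $0,1$ in Section 3.

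Patients of group $\ell$ enter at the points $b\ge0$ of a Poisson process with intensity $n\pi_\ell r(b)$, where $\pi_\ell>0$ and $\sum_\ell\pi_\ell=1$. Each has a failure time and a time of loss to follow-up, the latter with survival function $G_\ell$. All these variables are independent. Cutoffs lie in a fixed window $I=[s_-,s_+]$ with $0<s_-<s_+$. We assume:

**(A1)** $r$ is bounded, $r(0)>0$, and $r(b)=r(0)+O(b)$ as $b\downarrow0$.

**(A2)** Each $\lambda_\ell$ and $G_\ell$ is positive and Lipschitz on $[0,s_+]$.

Uniform accrual satisfies (A1). Condition (A2) implies $s_+\le\zeta$. The distributions used to simulate insufficient follow-up in [1] satisfy both conditions.

At cutoff $s$, a patient who entered at $b$ is censored at $s-b$. Let $N_{\ell,s}(u)$, $Y_{\ell,s}(u)$ and $\hat S_{\ell,s}(u)$ be the failure count, the number at risk and the KM estimator at time $u$ since entry. Then $EY_{\ell,s}(u)=ny_{\ell,s}(u)$, where
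$$
y_{\ell,s}(u)=R(s-u)q_\ell(u),\qquad R(d)=\int_0^d r(b)\,db,\qquad q_\ell=\pi_\ell S_\ell G_\ell .
$$
Since $R(d)\sim r(0)d$, the integral in Gill's condition diverges logarithmically.

At cutoff $s$, the plateau and the location-scale-shift estimator of [1] are the KM plug-in estimators of
$$
\eta(s)=S(s),\qquad S_a(t;s)=1-F(t)/F(s),
$$
where $t\in(0,s_-)$ is fixed. These are the largest cure rate and the smallest susceptible survival probability compatible with the law of the data at $s$. They equal $\eta$ and $S_a(t)$ once $s\ge\zeta$.

**Throughout, $\theta_s$ denotes either of these estimands or either of the two-sample estimands in Section 3.1.** Its plug-in estimator is $\hat\theta_s$. A small change $U_\ell$ in $\Lambda_\ell$ changes $\theta_s$ by $\sum_\ell\int_0^sw_\ell(s,u)\,dU_\ell(u)$ to first order. For the two estimands above,
$$
w(s,u)=-S(s)\qquad\text{and}\qquad w(s,u)=\frac{F(t)S(s)}{F(s)^2}-\frac{S(t)}{F(s)}1\{u\le t\},
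$$
respectively. With plug-in weights $\hat w_\ell$, define the Greenwood-type variance and the Wald statistic
$$
\hat v_s=\sum_\ell\int_0^s\hat w_\ell(s,u)^2\,\frac{dN_{\ell,s}(u)}{Y_{\ell,s}(u)^2},\qquad Z_s=\frac{\hat\theta_s-\theta_s}{\sqrt{\hat v_s}}.
$$
Undefined ratios are set to zero. Finally, let $\Phi=1-\bar\Phi$ be the standard normal distribution function, and put
$$
L=\tfrac12\log n,\qquad \sigma^2(s)=\sum_\ell\frac{w_\ell(s,s)^2\lambda_\ell(s)}{r(0)q_\ell(s)}. \tag{1}
$$

### 2.2 A Fixed Number of Cutoffs

**Theorem 1.** *Assume (A1) and (A2), and fix distinct $s_1,\dots,s_K\in I$. Then $n\hat v_{s_k}/L\to\sigma^2(s_k)$ in probability, and $Z_{s_1},\dots,Z_{s_K}$ converge jointly in distribution to independent standard normal variables.*

*Moreover, for fixed $s$, $\sqrt n(\hat\theta_s-\theta_s)/\sigma(s)=X_s+o_P(1)$ with centered variables $X_s$. For $s<s'$,*
$$
\operatorname{Cov}(X_s,X_{s'})\to\sum_\ell\int_0^s\frac{w_\ell(s,u)w_\ell(s',u)\lambda_\ell(u)}{\sigma(s)\sigma(s')\,y_{\ell,s'}(u)}\,du=\log\frac1{s'-s}+O(1), \tag{2}
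$$
*where the last term is bounded uniformly in $s,s'$.*

A single Wald interval is therefore valid, at the rate $\sqrt{n/\log n}$. Repeated analyses share most of their data, yet they behave asymptotically like separate trials. Two-sided critical values $c_1,\dots,c_K$ have limiting overall level $1-\prod_k\{1-2\bar\Phi(c_k)\}$. For Pocock's 5% boundaries [23], this is about 7.7% with five analyses and 10.1% with ten.

### 2.3 Frequent Cutoffs

Now take $s_k=s_-+k\Delta$ for $k=1,\dots,K=\lfloor|I|/\Delta\rfloor$, where $\Delta=\Delta_n$ satisfies
$$
\frac{\log K}{\log n}\to\kappa\in(0,1). \tag{3}
$$
Put $\kappa^*=\min(\kappa,1/2)$. The covariance (2) now affects the limit.

Let $\mathcal W_\ell$ be independent Gaussian white noises with variance measures $r(b)\lambda_\ell(u)q_\ell(u)\,db\,du$. For $j=1,2,\dots$, define
$$
B_j(s)=\sum_\ell\iint_{b>e^{-j},\ b+u\le s}\frac{w_\ell(s,u)}{\sigma(s)y_{\ell,s}(u)}\,\mathcal W_\ell(db,du),
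$$
$$
\mathcal M_\gamma^j(ds)=\exp\Big\{\gamma B_j(s)-\frac{\gamma^2}2EB_j(s)^2\Big\}\frac{ds}{|I|}.
$$
The covariance of $B_j$ tends to (2). The measures $\mathcal M^j_\gamma$ form a positive martingale, and their almost sure weak limit $\mathcal M_\gamma$ is the Gaussian multiplicative chaos of (2). For $\gamma<\sqrt2$, its mean is $ds/|I|$ and its total mass is almost surely positive (Section S4).

Let $\omega(s)$ be the fraction of the sum (1) contributed by groups with $w_\ell(s,s)>0$. Define
$$
\Psi_\gamma(s)=\exp\big[\gamma^2\{\omega(s)c_++(1-\omega(s))c_-\}\big],\qquad c_\pm=\frac{1\mp\sqrt{2\pi e}\,\Phi(\pm1)}2 .
$$
Numerically, $c_+\approx-1.239$ and $c_-\approx0.828$.

**Theorem 2.** *Assume (A1), (A2) and (3) with $\kappa<1/2$, and put $\gamma=2\sqrt\kappa$. If $K\bar\Phi(z_n)\to\alpha\in(0,\infty)$, then the point process $\{s_k:Z_{s_k}>z_n\}$ converges in distribution to a Cox process on $I$ with random intensity $\alpha\Psi_\gamma(s)\mathcal M_\gamma(ds)$. In particular, the p-values $p_k=\bar\Phi(Z_{s_k})$ satisfy*
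$$
\Pr\Big(K\min_kp_k\ge\alpha\Big)\to E\exp\Big\{-\alpha\int_I\Psi_\gamma\,d\mathcal M_\gamma\Big\}.
$$

The chaos describes how false findings concentrate in calendar time. The factor $\Psi_\gamma$ is a non-Gaussian correction, caused by failures that occur when about $\sqrt n$ patients remain at risk.

As $\alpha\downarrow0$, the limiting error rate of the Bonferroni procedure, divided by $\alpha$, tends to the average of $\Psi_\gamma$ over $I$. For the one-sample cure rate, $\omega=0$ and $\Psi_\gamma\approx e^{3.31\kappa}$. Thus, for small $\alpha$, even Bonferroni-adjusted lower Wald limits overstate $\eta(s)$ too often.

The parameter $\gamma$ reaches its critical value $\sqrt2$ at $\kappa=1/2$. Further cutoffs then have no first-order effect.

**Theorem 3.** *Assume (A1), (A2) and (3). Then $\max_kZ_{s_k}$ and $\max_k(-Z_{s_k})$ both equal $\{1+o_P(1)\}\sqrt{2\kappa^*\log n}$. Consequently,*
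$$
\min_kp_k=n^{-\min(\kappa,1/2)+o_P(1)}.
$$

This holds in every fixed window, however short. By contrast, if a standardized statistic converges weakly on $I$ to a continuous Gaussian process, its smallest p-value is bounded away from zero in probability.

### 2.4 The Minimax Cost of Monitoring

We next ask whether another procedure could avoid this cost. A *real-time estimator* is a collection $(\tilde\theta_1,\dots,\tilde\theta_K)$ in which $\tilde\theta_k$ uses only the data available at $s_k$, including entry times.

Let $\mathcal H_n$ consist of all measurable hazards $\tilde\lambda=(\tilde\lambda_\ell)$ with $|\log(\tilde\lambda_\ell/\lambda_\ell)|\le1/\log n$ on $[0,s_+]$. Define
$$
\rho_n(s)=\sigma(s)\sqrt{\kappa^*}\,\frac{\log n}{\sqrt n},
$$
with $\sigma$ computed at the center $\lambda$. Let $\check\theta_s$ be the plug-in estimator obtained by holding the KM curves constant after time $s-n^{-1/2}L^{1/4}$.

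**Theorem 4.** *Assume (A1), (A2) and (3), and fix $\varepsilon>0$.*

*(a) The truncated estimator satisfies*
$$
\sup_{\tilde\lambda\in\mathcal H_n}\Pr\nolimits_{\tilde\lambda}\Big\{\max_k\frac{|\check\theta_{s_k}-\theta_{s_k}(\tilde\lambda)|}{\rho_n(s_k)}>1+\varepsilon\Big\}\to0 .
$$
*Also, the intervals $\hat\theta_{s_k}\pm\{(2\kappa^*+\varepsilon)\hat v_{s_k}\log n\}^{1/2}$ cover all the $\theta_{s_k}(\tilde\lambda)$ with probability tending to one, uniformly over $\mathcal H_n$.*

*(b) Every sequence of real-time estimators, even one that knows $\lambda$, $r$, $\pi_\ell$ and $G_\ell$, satisfies*
$$
\sup_{\tilde\lambda\in\mathcal H_n}\Pr\nolimits_{\tilde\lambda}\Big\{\max_k\frac{|\tilde\theta_k-\theta_{s_k}(\tilde\lambda)|}{\rho_n(s_k)}>1-\varepsilon\Big\}\to1 .
$$

Hence $\rho_n$ is the asymptotically minimal half-width of repeated confidence intervals, at any fixed confidence level. Frequent monitoring costs a factor of order $\sqrt{\log n}$ relative to one Wald interval, and the constant stops growing at $\kappa=1/2$.

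## 3 Two-sample Application

### 3.1 The Cure Rate Difference and the Susceptible Tau Process

The first two-sample estimand is $\theta_s=S_1(s)-S_0(s)$, with $w_0=S_0(s)$ and $w_1=-S_1(s)$.

For the second, write $F_{a,\ell}(u;s)=F_\ell(u)/F_\ell(s)=1-S_{a,\ell}(u;s)$ and
$$
\tau_a(t;s)=\int_0^tS_{a,1}(u;s)\,F_{a,0}(du;s)-\int_0^tS_{a,0}(u;s)\,F_{a,1}(du;s).
$$
We take $\theta_s=\tau_a(t;s)$, either with $t\in(0,s_-)$ fixed or with $t=s$. Its plug-in estimator is the KM form of the susceptible tau estimator of [1]. We have
$$
\tau_a(t;s)=\frac{F_0(t)}{F_0(s)}-\frac{F_1(t)}{F_1(s)}+\frac{\int_0^t(F_0\,dF_1-F_1\,dF_0)}{F_0(s)F_1(s)}. \tag{4}
$$
Differentiating (4) and integrating by parts gives
$$
\begin{aligned}
F_0(s)w_0(s,u)={}&1\{u\le t\}\Big\{S_0(t)S_{a,1}(t;s)+2\int_u^tS_0(v)F_{a,1}(dv;s)\Big\}\\
&-S_0(s)\{F_{a,1}(t;s)+\tau_a(t;s)\}.
\end{aligned} \tag{5}
$$
Interchanging the groups in (5), which also reverses the sign of $\tau_a$, gives $-F_1(s)w_1(s,u)$.

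Theorems 1–4 hold for both estimands. If $S_{a,0}=S_{a,1}$, then $\tau_a(t;s)=0$ at every cutoff, whatever the two cure rates are. In that case $Z_s$ is the observable statistic $\hat\tau_a/\sqrt{\hat v_s}$.

Under (A1) and (A2), the Wald test of equal susceptible survival is therefore asymptotically valid at one prespecified cutoff, without sufficient follow-up. Under (3), however, an analyst who waits for a significant result obtains one with probability tending to one. For two identical groups of equal expected size, $\omega=1/2$ and $\Psi_\gamma\approx e^{-0.82\kappa}$, so Bonferroni's correction is asymptotically conservative when $\kappa<1/2$.

### 3.2 An Exact Test for the Susceptible Groups

When the groups share a loss-to-follow-up distribution, the choice of cutoff can be accounted for exactly, once the data at $s_+$ are available.

**Proposition 5.** *Under the Poisson accrual model, suppose that $S_{a,0}=S_{a,1}$ and $G_0=G_1$. The cure rates may differ, and (A1) and (A2) are not needed. Randomly permuting the group labels of only those patients whose failures are observed by $s_+$ leaves the law of the data at $s_+$ unchanged. The resulting permutation test is valid for every $n$ and every statistic, including $\max_k\sup_{t\le s_k}|\hat\tau_a(t;s_k)|$.*

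For other comparisons of susceptible groups, including permutation tests, see [24, 25].

## 4 Concluding Remarks

While susceptible patients are still failing, the cutoff date is a substantial source of multiplicity for cure estimands. Theorems 1–3 quantify it for the standard estimators, and Theorem 4 shows that no real-time estimator avoids the cost without further assumptions on the hazards.

The results have several limitations. The effective large parameter is $\log n$, so correlations between cutoffs can remain appreciable at ordinary sample sizes, and we have not assessed the approximations by simulation. We do not treat bootstrap variances or accrual rates that start from zero. The theorems concern $\theta_s$ and do not remove the gap between $\eta(s)$ and $\eta$. Finally, for $\kappa\ge1/2$ we obtain only the leading order of the maximum. The Gaussian theory [26, 27] suggests a limit law involving critical chaos, which we have not proved.

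---

# Supplementary Material

## S1 Notation and Basic Bounds

Constants $c,C>0$ may change from line to line and do not depend on $n$, $s$ or $k$. For Theorem 1 we set $\kappa=0$. A statement holds *overwhelmingly* if it fails with probability $O(n^{-3})$, uniformly in $s$. It then holds at all cutoffs simultaneously with probability tending to one. A subscript $k$ abbreviates $s_k$.

For all four estimands the weights are bounded, and for $u\le s\le s'$,
$$
|w_\ell(s',u)-w_\ell(s,u)|\le C(s'-s),\quad |w_\ell(s,u)-w_\ell(s,s)|\le C(s-u),\quad |w_\ell(s,s)|\ge c. \tag{S1}
$$
These bounds follow from the explicit formulas. For the last bound in the case (5), the first term vanishes at $u=s$, and
$$
F_{a,1}(t;s)+\tau_a(t;s)=\int_0^tS_{a,1}(u;s)F_{a,0}(du;s)+\int_0^tF_{a,0}(u;s)F_{a,1}(du;s)>0 .
$$
Thus $\sigma$ is positive and Lipschitz. Also, $R$ is Lipschitz and $cd\le R(d)\le Cd$ on $[0,s_+]$.

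Describe a patient by $(\ell,b,x,\delta)$, where $b\le s_+$ is the entry time, $x$ is the time to failure or loss truncated at $s_+$, and $\delta$ indicates a failure at $x$. These points form a Poisson process with a finite intensity $\mu$. Its failures of group $\ell$ have intensity $nr(b)\lambda_\ell(x)q_\ell(x)\,db\,dx$.

Write $\sum\varphi$ for a sum over patients, and
$$
\langle\varphi\rangle=\int\varphi\,d\mu,\qquad\langle\varphi;A\rangle=\int_A\varphi\,d\mu,\qquad\mathbb J(\varphi)=\sum\varphi-\langle\varphi\rangle .
$$
Bernstein's inequality for Poisson integrals states that
$$
\Pr\{|\mathbb J(\varphi)|>u\}\le2\exp\Big\{-\frac{u^2}{2\langle\varphi^2\rangle+2\|\varphi\|_\infty u/3}\Big\}. \tag{S2}
$$
In particular, $|\mathbb J(\varphi)|\le C(\sqrt{\langle\varphi^2\rangle L}+\|\varphi\|_\infty L)$ overwhelmingly.

The *lag* of a failure at cutoff $s$ is $d=s-x$. The failure is observed by $s$ if $b\le d$. Put
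$$
h_0=n^{-(3+\kappa)/4},\qquad h_1=n^{-1/2}L^{1/4}.
$$
For $h\in\{h_0,h_1\}$, define
$$
\psi^h_s=\frac{\delta\,1\{d\ge b\vee h\}\,w_\ell(s,x)}{\sigma(s)\sqrt n\,y_{\ell,s}(x)},\qquad
\chi^h_s=\int_0^{s-h}\frac{1\{u\le x\wedge(s-b)\}\,w_\ell(s,u)\lambda_\ell(u)}{\sigma(s)\sqrt n\,y_{\ell,s}(u)}\,du,
$$
$$
X^h_s=\sum(\psi^h_s-\chi^h_s),\qquad V_s^h=\sum(\psi_s^h)^2 .
$$
We omit the superscript when $h=h_0$.

Given $(\ell,b)$, the difference $\psi_s^h-\chi_s^h$ is an integral against the patient's counting process martingale. Hence $X_s^h=\mathbb J(\psi_s^h)-\mathbb J(\chi_s^h)$, and for every set $A$ of entry times,
$$
\langle(\psi_s-\chi_s)(\psi_{s'}-\chi_{s'});b\in A\rangle=\langle\psi_s\psi_{s'};b\in A\rangle. \tag{S3}
$$
The definitions give
$$
|\psi_s^h|\le\frac C{\sqrt n\,d},\qquad|\chi_s^h|\le C\bar\chi,\qquad\text{where }\bar\chi=n^{-1/2}\min\{L,1+|\log b|\}.
$$
Note that $\langle\bar\chi^2;b\le u\rangle\le Cu(1+|\log u|)^2$.

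Under the measure $(\psi_s^h)^2d\mu$, the pair $(b,d)$ has density
$$
\frac{r(b)}{\sigma^2(s)R(d)^2}\sum_\ell\frac{w_\ell(s,s-d)^2\lambda_\ell(s-d)}{q_\ell(s-d)}=\frac{1+O(d)}{d^2},\qquad 0\le b\le d,\quad h\le d\le s. \tag{S4}
$$
The expected number of observed failures with lag below $u$ is at most $Cnu^2$. Furthermore,
$$
\langle|\psi_s|;d<u\rangle\le C\sqrt n\,u,\qquad\langle|\psi_s|^p;d\ge u\rangle\le C(\sqrt n\,u)^{2-p}\quad(p=3,4). \tag{S5}
$$
By (S2), (S4) and (S5), overwhelmingly
$$
V_s\ge V_s^{h_1}=L+o(L),\qquad|\mathbb J(\chi_s^h)|\le C\sqrt L. \tag{S6}
$$

**Uniformity over $\mathcal H_n$.** Under $\tilde\lambda\in\mathcal H_n$, define all quantities from $\tilde\lambda$, except that $\sigma$ is kept fixed. All the bounds above then hold uniformly, with $1+O(d)$ in (S4) replaced by $1+O(d)+O(1/L)$. Lemmas S1 and S2 and the upper bounds in Section S6 use no other regularity of the hazards. They therefore hold uniformly over $\mathcal H_n$.

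## S2 Linearization at All Cutoffs

Let $\hat\theta_s^h$ and $\hat v_s^h$ be computed with the KM curves and the failure counts held constant after time $s-h$. Then $\check\theta_s=\hat\theta_s^{h_1}$. Since $Knh_0^2\to0$, with probability tending to one we have $(\hat\theta_k,\hat v_k)=(\hat\theta_k^{h_0},\hat v_k^{h_0})$ for all $k$.

**Lemma S1.** *For $h\in\{h_0,h_1\}$, overwhelmingly*
$$
\Big|\frac{\sqrt n(\hat\theta_s^h-\theta_s)}{\sigma(s)}-X_s^h\Big|\le n^{-c}\sqrt{V_s^h}+C\sqrt n\,h,\qquad
\Big|\frac{n\hat v_s^h}{\sigma^2(s)V_s^h}-1\Big|\le n^{-c}.
$$

*Proof.* We drop the subscript $s$. The symbols $\lesssim$ and $\tilde O$ hide powers of $\log n$.

For $u\le s-h$, the variable $Y_\ell(u)$ is Poisson with mean at least $cnh_0=cn^{(1-\kappa)/4}$. It is monotone in $u$, and $y_\ell$ is Lipschitz. Poisson tail bounds on a grid of mesh $1/n$ give, overwhelmingly,
$$
\sup_{u\le s-h}\Big|\frac{Y_\ell(u)}{ny_\ell(u)}-1\Big|\le n^{-c}. \tag{S7}
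$$
Put $D^2=V^h/n$. By (S6), $D^2\ge cL/n$, and so $h\le CD$. On the events (S6) and (S7),
$$
\sum_\ell\int_0^{s-h}\frac{dN_\ell+Y_\ell\lambda_\ell\,du}{(ny_\ell)^2}\le CD^2,\qquad D^2\le\frac C{nh_0}. \tag{S8}
$$
For the first bound, $|w_\ell|\ge c$ at lags below a fixed constant, larger lags contribute $O(1/n)$, and the $du$ integral is $O(L/n)$. For the second, distinct failures in a group have distinct numbers at risk, so $\int_0^{s-h} dN_\ell/Y_\ell^2\le\sum_{i\ge Y_\ell(s-h)}i^{-2}$.

Condition on the entry times and groups. Then $M_\ell=N_\ell-\int Y_\ell\lambda_\ell\,du$ is a martingale in the joint filtration indexed by time since entry. For bounded predictable $H$, put $Q(u)=\int_0^uH^2(dN_\ell+Y_\ell\lambda_\ell\,dv)$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the process
$$
\exp\Big\{\beta\int_0^uH\,dM_\ell-\beta^2Q(u)/2\Big\}
$$
is a supermartingale for each real $\beta$; compare [28]. Apply the maximal inequality with $\beta=\pm2^i$, $0\le i\le3\log_2n$. Overwhelmingly, if $Q(s-h)\le1$, then
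$$
\sup_{u\le s-h}\Big|\int_0^uH\,dM_\ell\Big|\lesssim\sqrt{Q(s-h)}+n^{-2}. \tag{S9}
$$

Let $\hat\Lambda_\ell$ and $\hat S_\ell=1-\hat F_\ell$ be the Nelson–Aalen and KM estimators held constant after $s-h$. Put $U_\ell=\hat\Lambda_\ell-\Lambda_\ell$ and $e_\ell=\hat F_\ell-F_\ell$. Taking $H=1\{Y_\ell>0\}/Y_\ell$ in (S9) gives $\sup_{[0,s]}|U_\ell|\lesssim D$. Also, $|\log\hat S_\ell+\hat\Lambda_\ell|\le CD^2$ by (S8). Therefore
$$
e_\ell=S_\ell U_\ell+\tilde O(D^2)\qquad\text{uniformly on }[0,s].
$$

Each estimand is a smooth function of the values $F_\ell(t)$, $F_\ell(s)$ and the integral in (4). After integration by parts, the linear term of that integral is a bounded linear functional of $(e_0,e_1)$ in the sup norm. Its quadratic term is $\int_0^t(e_0\,de_1-e_1\,de_0)$.

The groups have no common jumps, and on $[0,s-h]$,
$$
de_1=\hat S_1(u-)\,dM_1/Y_1-e_1(u-)\lambda_1\,du .
$$
Apply (S9) with $H=e_0(u-)\hat S_1(u-)1\{Y_1>0\}/Y_1$. Since the interval $(s-h,s]$ contributes only $\tilde O(Dh)$, we obtain $\int_0^te_0\,de_1=\tilde O(D^2)$. The other half of the quadratic term is symmetric. Thus
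$$
\hat\theta^h-\theta=\sum_\ell\int_0^sw_\ell\,dU_\ell+\tilde O(D^2)=\sum_\ell\int_0^{s-h}\frac{w_\ell}{Y_\ell}\,dM_\ell+O(h)+\tilde O(D^2).
$$
By (S7)–(S9), replacing $Y_\ell$ by $ny_\ell$ costs $\tilde O(n^{-c}D)$. This proves the first claim.

The formulas for the weights and integration by parts give $\sup_u|\hat w_\ell-w_\ell|\le C\max_\ell\|e_\ell\|_\infty\lesssim D$. Together with (S7) and (S8), this proves the second claim. ∎

## S3 Proof of Theorem 1

Let $d_0\in(0,s_-)$ be smaller than every gap between the cutoffs. By (S5), failures with lag below $n^{-1/2}$ contribute $O_P(1)$ to $\sum|\psi_k|$, and hence to $\mathbb J(\psi_k)$ and $V_k$. By (S4), so do failures with lag above $d_0$. Also, $\mathbb J(\chi_k)=O_P(1)$.

The remaining parts of the $\mathbb J(\psi_k)$ involve disjoint ranges of failure times, so they are independent. Each has bounded jumps and variance $L+O(1)$. By (S5), its sum of squared jumps is $L+O_P(1)$.

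The central limit theorem and Lemma S1 now give the joint limit, the consistency of the variance estimator and the linear expansion. The covariance limit follows from (S3). By (S1), (A1) and (A2), the integrand in (2), summed over $\ell$, is $(s'-u)^{-1}+O(1)$. This gives the logarithmic form. ∎

## S4 Averages of Likelihood Ratios

For bounded $\varphi$, put
$$
\mathcal E(\varphi)=\exp\{\mathbb J(\varphi)-\langle e^\varphi-1-\varphi\rangle\}.
$$
This is the likelihood ratio of the Poisson process with intensity $e^\varphi\mu$ to the one with intensity $\mu$. The Hellinger affinity of the processes defined by $\varphi$ and $\varphi'$ is $\exp\{-\frac12\langle(e^{\varphi/2}-e^{\varphi'/2})^2\rangle\}$. Hence, when $|\varphi|,|\varphi'|\le1$,
$$
E|\mathcal E(\varphi)-\mathcal E(\varphi')|\le C\langle(\varphi-\varphi')^2\rangle^{1/2}. \tag{S10}
$$
For fixed $p>1$, as $\|\varphi\|_\infty\to0$,
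$$
\log E\,\mathcal E(\varphi)^p=\langle e^{p\varphi}-1-p(e^\varphi-1)\rangle=\{1+o(1)\}\frac{p(p-1)}2\langle\varphi^2\rangle. \tag{S11}
$$

**Lemma S2.** *Assume (3), and fix $0<\gamma<\sqrt2$ and $0<c_0<2$. Suppose that*
$$
\max_k\|\varphi_k\|_\infty\to0,\qquad|\varphi_k|\le\gamma|\psi_k|+C\bar\chi,\qquad\langle\varphi_k^2\rangle\le c_0\log K.
$$
*Then for all large $n$, all integers $j\ge1$ and all constants $|f_k|\le1$,*
$$
E\Big|\frac1K\sum_kf_k\big\{\mathcal E(\varphi_k)-\mathcal E(\varphi_k1\{b>e^{-j}\})\big\}\Big|\le Ce^{-cj}+n^{-c}.
$$

*Proof.* Choose $\gamma'>\gamma$ and $\epsilon\in(0,1)$ with $\gamma'^2<2(1-\epsilon)$. On $\{b>e^{-j}\}$, let $\varphi_k'=\varphi_k$. On $\{b\le e^{-j}\}$, let $\varphi_k'=\varphi_k$ for failures whose lag at $s_k$ satisfies $b\vee h_0\le d\le b^{1-\epsilon}$, and let $\varphi'_k=0$ otherwise. By (S4),
$$
\langle(\varphi_k-\varphi_k')^2\rangle\le C\int_0^{e^{-j}}b^{\epsilon-1}db+C\langle\bar\chi^2;b\le e^{-j}\rangle\le Ce^{-\epsilon j}.
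$$
By (S10), it suffices to treat $\varphi_k'$.

For $i\ge j$, put $\mathcal E_{k,i}=\mathcal E(\varphi_k'1\{b>e^{-i}\})$. This sequence is constant for $i\ge CL$, because the retained failures have $b\ge h_0^{1/(1-\epsilon)}$. We can write $\mathcal E_{k,i+1}=\mathcal E_{k,i}\Theta_{k,i}$, where $\Theta_{k,i}$ depends only on the failures with
$$
e^{-i-1}<b\le e^{-i},\qquad s_k-e^{-(1-\epsilon)i}\le x\le s_k .
$$
It has mean one and, by (S4) and (S11), a bounded second moment.

Divide the cutoffs into consecutive blocks of $m_i=\lceil e^{-(1-\epsilon)i}/\Delta\rceil$, the last block possibly shorter. Given the patients with $b>e^{-i}$, the block sums of $f_k\mathcal E_{k,i}(\Theta_{k,i}-1)$ are centered, and those of the same parity are independent.

The von Bahr–Esseen inequality [29] states that $E|\sum\xi_m|^p\le2\sum E|\xi_m|^p$ for independent centered variables and $1\le p\le2$. Combining it with Hölder's inequality within blocks gives
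$$
E\Big|\frac1K\sum_kf_k(\mathcal E_{k,i+1}-\mathcal E_{k,i})\Big|^p\le C\Big(\frac{m_i}K\Big)^{p-1}\max_kE\,\mathcal E_{k,i}^p . \tag{S12}
$$
Put $l_i=\min\{(1-\epsilon)i,\log K\}$. Then $m_i/K\le Ce^{-l_i}$. By (S4) and the hypotheses,
$$
\langle\varphi_k'^2;b>e^{-i}\rangle\le\min\{\gamma'^2i+C,\ c_0\log K\}\le2\vartheta l_i+C
$$
for some $\vartheta<1$. Choose $p\in(1,2]$ with $p\vartheta<1$. By (S11), the right side of (S12) is at most $Ce^{-cl_i}$. Taking $p$th roots and summing over $j\le i\le CL$ gives $Ce^{-cj}+CLK^{-c}$. The lemma follows from (3). ∎

**Convergence at a fixed scale.** Let $\varphi_s^j=(\psi_s-\chi_s)1\{b>e^{-j}\}$. For fixed $j$ and large $n$, (S3) shows that $\mathbb J(\varphi^j_s)$ has exactly the covariance of $B_j$. This covariance is Lipschitz in $(s,s')$, so $B_j$ has a continuous version. Since $\|\varphi_s^j\|_\infty=O(n^{-1/2})$, the finite-dimensional distributions converge to those of $B_j$.

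By (S10), we may replace each $s_k$ by the nearest point of a fixed fine grid, at an arbitrarily small cost in $L^1$. The same approximation applies to the Gaussian integral. Hence, for continuous $f$,
$$
\frac1K\sum_kf(s_k)\,\mathcal E(\gamma\varphi_k^j)\ \xrightarrow{d}\ \int f\,d\mathcal M_\gamma^j, \tag{S13}
$$
jointly for finitely many $j$.

Now let $\gamma<\sqrt2$. Lemma S2, (S13) and Fatou's lemma give $E|\mathcal M_\gamma^{j'}(I)-\mathcal M_\gamma^j(I)|\le Ce^{-cj}$ for $j'>j$. The martingale is therefore uniformly integrable, and $E\mathcal M_\gamma(ds)=ds/|I|$. Each $B_j$ is bounded, so the event $\{\mathcal M_\gamma(I)>0\}$ is determined by the noise on $\{b\le e^{-j}\}$ for every $j$. By Kolmogorov's zero–one law, it has probability one.

## S5 Proof of Theorem 2

Write $z=z_n$, so that $z/\sqrt L\to\gamma$. We prove convergence of the Laplace functionals
$$
E\exp\Big\{-\sum_kf(s_k)1\{Z_k>z\}\Big\}
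$$
for continuous $f\ge0$.

**Step 1: separating the scales.** Put $b_*=\Delta L^{-4}$ and fix $\beta\in(0,1)$. Let $\mathcal C$ be the $\sigma$-field generated by the patients with $b>b_*$. Their contribution is described by
$$
\varphi_k^c=(\psi_k-\chi_k)1\{b>b_*\},\qquad X_k^c=\mathbb J(\varphi_k^c),\qquad v_k^c=\langle(\varphi_k^c)^2\rangle=\langle\psi_k^2;b>b_*\rangle .
$$
Since $\kappa<1/2$, we have $\|\varphi_k^c\|_\infty\le n^{-c}$.

Among the failures with $b\le b_*$, consider three ranges of lags:
$$
\text{(1) } Ln^{-1/2}\le d<\Delta,\qquad\text{(2) }\beta n^{-1/2}\le d<Ln^{-1/2},\qquad\text{(3) }d<\beta n^{-1/2}.
$$
Let $X_k^{(i)}$, $V_k^{(i)}$ and $v_k^{(i)}$ be the contributions of range $i$ to $\mathbb J(\psi_k)$, $V_k$ and $\langle\psi_k^2\rangle$. The corresponding sets of patients are disjoint for distinct pairs $(k,i)$. These contributions are therefore independent of one another and of $\mathcal C$. By (S4),
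$$
v_k^c=\{2\kappa+o(1)\}L,\qquad v_k^{(1)}=\{1-2\kappa+o(1)\}L,\qquad v_k^{(2)}=O(\log L).
$$

We have omitted $\psi_k1\{b\le b_*,d\ge\Delta\}$ and $\chi_k1\{b\le b_*\}$. Both have sup norm at most $n^{-c}$ and second moment $O(L^{-4})$. By (S2), their contributions to $X_k$ and $V_k$ are overwhelmingly $o(1)$.

By (S2) and (S5), the differences $\sum\psi_k^21\{b>b_*\}-v_k^c$ and $V_k^{(1)}-v_k^{(1)}$ are also overwhelmingly $o(1)$. Define
$$
Z_k^\circ=\frac{X_k^c+X_k^{(1)}+X_k^{(2)}+X_k^{(3)}}{(v_k^c+v_k^{(1)}+V_k^{(2)}+V_k^{(3)})^{1/2}},\qquad
Z_k^\beta=\frac{X_k^c+X_k^{(1)}+X_k^{(2)}}{(v_k^c+v_k^{(1)}+V_k^{(2)})^{1/2}} .
$$
The variable $Z_k^\circ$ does not depend on $\beta$. By Lemma S1, there is a sequence $\epsilon_n\to0$ such that, with probability tending to one, for all $k$,
$$
1\{Z_k^\circ>z+\epsilon_n/\sqrt L\}\le1\{Z_k>z\}\le1\{Z_k^\circ>z-\epsilon_n/\sqrt L\}.
$$
Both shifted thresholds satisfy the hypothesis on $z_n$, with the same $\alpha$. It thus suffices to prove the theorem for $Z_k^\circ$.

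**Step 2: conditional tail probabilities.** Let $z'\in[z/2,2z]$. Omitting most subscripts $k$, put
$$
X^f=X^{(1)}+X^{(2)},\quad v^f=v^{(1)}+v^{(2)},\quad L_k=v^c+v^f,\quad\gamma_k=z'/\sqrt{L_k},\quad\bar X=X^c-\gamma_kv^c .
$$
Define
$$
\Upsilon(x)=e^{x-x^2/2}-1-x,\qquad a_\ell(s)=\frac{w_\ell(s,s)}{\sigma(s)r(0)q_\ell(s)},\qquad g(u)=\frac{e^{-\kappa u^2/(1-2\kappa)}}{\sqrt{1-2\kappa}},
$$
$$
\log\Psi_\gamma^\beta(s)=\sum_\ell r(0)\lambda_\ell(s)q_\ell(s)\int_\beta^\infty\Upsilon\Big(\frac{\gamma a_\ell(s)}u\Big)u\,du .
$$
We claim that
$$
\Pr(Z_k^\beta>z'\mid\mathcal C)=\bar\Phi(z')\,\mathcal E(\gamma_k\varphi_k^c)\Big\{\Psi^\beta_{\gamma_k}(s_k)\,g\big(\bar X/\sqrt{v^c}\big)+o(1)\Big\}. \tag{S14}
$$
For fixed $\beta$, the error is bounded by a deterministic null sequence, uniformly in $k$ and $z'$.

Put $W=V^{(2)}-v^{(2)}$ and $W'=z'(\sqrt{L_k+W}-\sqrt{L_k})$. The event in (S14) is
$$
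X^f>\gamma_kv^f-\bar X+W' .
$$
Let $\mathbb Q$ be the law with density proportional to $e^{\gamma_kX^f}$. Under $\mathbb Q$, ranges 1 and 2 are independent Poisson processes with intensity $e^{\gamma_k\psi_k}\mu$.

By (S5), under $\mathbb Q$ the variable $X^{(1)}$ has mean $\gamma_kv^{(1)}+o(1)$ and variance $v^{(1)}+o(1)$. The Berry–Esseen bound for compound Poisson laws shows that its Kolmogorov distance from the normal law with the same mean and variance is $O(L^{-5/2})$. The function $e^{-\gamma_ku}1\{u>0\}$ has total variation 2, and $v^{(1)}/v^f\to1$. Therefore, uniformly in $u\in\mathbb R$,
$$
E_{\mathbb Q}\big[e^{-\gamma_k(X^{(1)}-\gamma_kv^{(1)}-u)};\,X^{(1)}-\gamma_kv^{(1)}>u\big]=\frac{e^{-u^2/(2v^f)}+o(1)}{\gamma_k\sqrt{2\pi v^f}}. \tag{S15}
$$

In range 2 the jumps are bounded and $\langle|\psi_k|^3\rangle=O(1)$. Hence, under $\mathbb Q$, the variable $X^{(2)}-\gamma_kv^{(2)}$ has mean $O(1)$ and variance $O(\log L)$. For each fixed real $p$,
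$$
\log E_{\mathbb Q}e^{pW}=\langle e^{\gamma_k\psi_k}(e^{p\psi_k^2}-1)-p\psi_k^2;\text{ range 2}\rangle=O(1).
$$
Also, $|W'|\le\gamma_k|W|$, and $W'-\gamma_kW/2\to0$ in $\mathbb Q$-probability.

Condition on range 2 and apply (S15) with $u=W'-\bar X-(X^{(2)}-\gamma_kv^{(2)})$. The quantity $(u+\bar X)/\sqrt L$ does not depend on $\bar X$ and tends to zero in probability, and $e^{-\gamma_kW'}$ is uniformly integrable. It follows that
$$
\Pr(Z_k^\beta>z'\mid\mathcal C)=\frac{Ee^{\gamma_kX^f}\,e^{\gamma_k\bar X-\gamma_k^2v^f}}{\gamma_k\sqrt{2\pi v^f}}\Big\{e^{-\bar X^2/(2v^f)}E_{\mathbb Q}e^{-\gamma_k^2W/2}+o(1)\Big\}.
$$
The exponential formula for Poisson processes gives $Ee^{\gamma_kX^f}=e^{\gamma_k^2v^f/2+O(1)}$ and
$$
Ee^{\gamma_kX^f}\,E_{\mathbb Q}e^{-\gamma_k^2W/2}=\exp\big\{\gamma_k^2v^f/2+\langle\Upsilon(\gamma_k\psi_k);\text{ range 2}\rangle+o(1)\big\}.
$$

In the variable $u=\sqrt n\,d\in[\beta,L)$, the observed failures of group $\ell$ have intensity $\{1+o(1)\}r(0)\lambda_\ell(s_k)q_\ell(s_k)\,u\,du$, and $\psi_k=\{1+o(1)\}a_\ell(s_k)/u$. Both approximations are uniform. Since $|\Upsilon(x)|\le C\min(|x|^3,|x|)$,
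$$
\langle\Upsilon(\gamma_k\psi_k);\text{ range 2}\rangle=\log\Psi^\beta_{\gamma_k}(s_k)+o(1).
$$
Finally,
$$
\gamma_k\bar X-\gamma_k^2v^f/2=\gamma_kX^c-\gamma_k^2v^c/2-z'^2/2,\qquad\mathcal E(\gamma_k\varphi_k^c)=e^{\gamma_kX^c-\gamma_k^2v^c/2+o(1)}.
$$
Mills' ratio and the variance formulas of Step 1 now give (S14).

Under the law with density $\mathcal E(\gamma_k\varphi_k^c)$, the variable $\bar X/\sqrt{v^c}$ has moment generating function $e^{p^2/2+o(1)}$. Since $\int g\,d\Phi=1$, taking expectations in (S14) yields
$$
\Pr(Z_k^\beta>z')=\bar\Phi(z')\{\Psi^\beta_{\gamma_k}(s_k)+o(1)\}. \tag{S16}
$$

The bound on $\Upsilon$ shows that $\Psi^\beta_\gamma$ is bounded uniformly in $\beta$, for $\gamma$ in compact sets, and converges uniformly in $s$ as $\beta\downarrow0$. Two integrations by parts give
$$
\int_0^\infty\frac{\Upsilon(\pm x)}{x^3}\,dx=\frac12\int_0^\infty(x\mp2)e^{\pm x-x^2/2}\,dx=c_\pm .
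$$
The quantity $r(0)\lambda_\ell q_\ell a_\ell^2$ is the share of group $\ell$ in (1). The substitution $x=\gamma|a_\ell|/u$ therefore identifies the limit as $\Psi_\gamma$.

**Step 3: the largest jumps.** Let $m_k$ be the number of observed failures in range 3. It is Poisson with mean at most $C\beta^2$, and it is independent of $Z_k^\beta$. By (S5), the compensator in $X_k^{(3)}$ is at most $C\beta$ in absolute value. In this step, $C$ does not depend on $\beta$.

If $m_k=0$, then $|Z_k^\circ-Z_k^\beta|\le C\beta/\sqrt L$. In general, the Cauchy–Schwarz inequality gives
$$
(Z_k^\circ)_+^2\le(Z_k^\beta+C\beta/\sqrt L)_+^2+m_k .
$$
The probability that exactly one of $Z_k^\circ$ and $Z_k^\beta$ exceeds $z$ is thus at most
$$
\Pr\Big(|Z_k^\beta-z|\le\frac{C\beta}{\sqrt L}\Big)+\sum_{1\le m\le z^2/2}\Pr(m_k=m)\Pr\Big(Z_k^\beta>\sqrt{z^2-m}-\frac{C\beta}{\sqrt L}\Big)+\Pr\Big(m_k>\frac{z^2}2\Big).
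$$
By (S16), the first term is at most $\{C\beta+o(1)\}\bar\Phi(z)$. The sum is at most
$$
C\bar\Phi(z)\sum_{m\ge1}\frac{(C\beta^2)^me^{m/2}}{m!}\le C\beta^2\bar\Phi(z).
$$
The last term is at most $e^{-cL\log L}$. Summing over $k$, the two exceedance processes differ with probability at most $C\beta+o(1)$.

**Step 4: the random intensity.** Take $z'=z$, so that $\gamma_k\to\gamma<\sqrt2$ uniformly in $k$. Put $\tilde f=(1-e^{-f})\Psi_\gamma^\beta$. For real $p$, define
$$
A_n(p)=\frac1K\sum_k\tilde f(s_k)\,\mathcal E\big((\gamma_k+p/\sqrt{v_k^c})\varphi_k^c\big).
$$
Lemma S2 applies because $v_k^c=\{1+o(1)\}\log K$. With (S10), it shows that for fixed $j$,
$$
\limsup_nE\Big|A_n(p)-\frac1K\sum_k\tilde f(s_k)\,\mathcal E(\gamma\varphi_k^j)\Big|\le Ce^{-cj}.
$$
The approximating sum does not depend on $p$. Using (S13) and letting $j\to\infty$, we get
$$
A_n(0)\xrightarrow{d}\int\tilde f\,d\mathcal M_\gamma,\qquad A_n(p)-A_n(0)\to0\ \text{ in }L^1 . \tag{S17}
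$$

It remains to remove the factor $g$ in (S14). Let $\Pi_n$ be the measure with mass $K^{-1}\tilde f(s_k)\mathcal E(\gamma_k\varphi_k^c)$ at $\bar X_k/\sqrt{v_k^c}$. Completing the square gives
$$
\int e^{pu}\,\Pi_n(du)=e^{p^2/2+o(1)}A_n(p).
$$
By (S17), the moment generating function of the probability measure $(\Pi_n+\Phi)/\{A_n(0)+1\}$ converges in probability to $e^{p^2/2}$ for each $p$. Along subsequences, this convergence holds almost surely for all rational $p$. The measure therefore converges weakly to $\Phi$ in probability. Since $g$ is bounded and continuous with $\int g\,d\Phi=1$,
$$
\int g\,d\Pi_n=A_n(0)+o_P(1).
$$
Writing $P_k=\Pr(Z_k^\beta>z\mid\mathcal C)$, we conclude from (S14) that
$$
\sum_k(1-e^{-f(s_k)})P_k\xrightarrow{d}\alpha\int(1-e^{-f})\Psi_\gamma^\beta\,d\mathcal M_\gamma .
$$

Moreover, $P_k\le CK^{-1}\mathcal E(\gamma_k\varphi_k^c)$. For $1<p<2/\gamma^2$, (S11) gives $\sum_kEP_k^p\to0$, and so $\max_kP_k\to0$ in probability. The $Z_k^\beta$ are independent given $\mathcal C$. Their exceedance process therefore has Laplace functional
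$$
E\prod_k\{1-(1-e^{-f(s_k)})P_k\}\to E\exp\Big\{-\alpha\int(1-e^{-f})\Psi_\gamma^\beta\,d\mathcal M_\gamma\Big\}.
$$
Letting $\beta\downarrow0$ and using Step 3 completes the proof. ∎

## S6 Proofs of Theorem 3 and Theorem 4(a)

**Upper bounds.** Write $\psi'_s=\psi_s^{h_1}$. Then $\|\psi_s'\|_\infty\le CL^{-1/4}$ and $\langle\psi_s'^2\rangle=L+o(L)$. For $\epsilon>0$, (S2) gives
$$
\Pr\{|\mathbb J(\psi_s')|>2(1+\epsilon)\sqrt{\kappa^*}L\}\le n^{-\kappa^*(1+\epsilon)^2+o(1)}. \tag{S18}
$$
Choose at most $\min(K,C\sqrt n)=n^{\kappa^*+o(1)}$ cutoffs such that every cutoff is within $n^{-1/2}$ of a chosen one.

Suppose that $0<s'-s\le n^{-1/2}$. On failures counted in both $\psi'_s$ and $\psi'_{s'}$, (S1) gives $|\psi_s'-\psi_{s'}'|\le C(s'-s)/(\sqrt n\,d^2)$. A failure counted only at $s'$ has a lag $d'=s'-x$ such that
$$
d'-(s'-s)<b\le d'\qquad\text{or}\qquad h_1\le d'<h_1+s'-s.
$$
Integrating over these regions and using (S4),
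$$
\langle(\psi_s'-\psi_{s'}')^2\rangle\le C\frac{(s'-s)^2}{h_1^2}+C\frac{s'-s}{h_1}\le CL^{-1/4}.
$$
By (S2), $|\mathbb J(\psi_s'-\psi_{s'}')|\le CL^{3/4}$ overwhelmingly. A union bound in (S18) over the chosen cutoffs now gives
$$
\max_k|\mathbb J(\psi_k')|\le\{2\sqrt{\kappa^*}+o_P(1)\}L .
$$
Since $2L=\log n$, Lemma S1 and (S6) prove the assertion about $\check\theta$ in Theorem 4(a).

For the untruncated estimator, let $m_k'$ count the observed failures with lag below $h_1$. It is Poisson with mean at most $C\sqrt L$, so $\max_km_k'=o_P(L)$. By (S5) and (S6), overwhelmingly
$$
X_k=\mathbb J(\psi_k')+\sum\psi_k1\{d<h_1\}+O(\sqrt L).
$$
The Cauchy–Schwarz inequality then gives, uniformly in $k$,
$$
\frac{X_k^2}{V_k}\le\frac{(|\mathbb J(\psi_k')|+C\sqrt L)^2}{V_k^{h_1}}+m_k'\le\{2\kappa^*+o_P(1)\}\log n .
$$
By Lemma S1, the same bound holds for $Z_k^2$. This completes Theorem 4(a) and the upper bound in Theorem 3.

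**Lower bound in Theorem 3.** Fix $\kappa'\in(0,\kappa^*)$, and select an equally spaced subgrid with $n^{\kappa'+o(1)}$ cutoffs. Apply Theorem 2 to this subgrid. Its thresholds are asymptotic to $\sqrt{2\kappa'\log n}$ for every $\alpha$. Thus, for $0<\kappa''<\kappa'$,
$$
\limsup_n\Pr\Big(\max_kZ_k\le\sqrt{2\kappa''\log n}\Big)\le E\exp\Big\{-\alpha\int\Psi_{2\sqrt{\kappa'}}\,d\mathcal M_{2\sqrt{\kappa'}}\Big\}.
$$
The chaos has positive mass almost surely, so the right side tends to zero as $\alpha\to\infty$. Let $\kappa''$ and $\kappa'$ increase to $\kappa^*$. All our arguments also apply to the estimand $-\theta_s$, which gives the result for $-Z_k$. ∎

## S7 Proof of Theorem 4(b)

Fix $0<\gamma<2\sqrt{\kappa^*}$ and $0<\epsilon<1/5$.

**A nearly shift-invariant prior.** Partition $[0,s_+]$ into cells of length $n^{-1/2}$, the last cell possibly shorter. Let $\lambda_\ell^\xi=\lambda_\ell e^{\xi_\ell}$, where $\xi_\ell$ is constant on each cell. Give the cell values independent priors with density proportional to $\cos^2(\frac\pi2u\log n)$ on $|u|\le1/\log n$. The prior is supported on $\mathcal H_n$, and each coordinate has Fisher information $O(L^2)$ for location.

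Define a shift $\nu_k=(\nu_{k,\ell})$ that is constant on cells. On a cell contained in $[s_k-n^{-\epsilon},\,s_k-n^{\epsilon-1/2}]$, with left endpoint $u$, set
$$
\nu_{k,\ell}=\frac{\gamma\,w_\ell(s_k,u)}{\sigma(s_k)\sqrt n\,y_{\ell,s_k}(u)},
$$
computed under the center $\lambda$. On all other cells set $\nu_{k,\ell}=0$. Then
$$
\|\nu_k\|_\infty\le Cn^{-\epsilon},\qquad\int|\nu_{k,\ell}|\,du\le\frac{CL}{\sqrt n},\qquad\sum_{\text{cells}}\nu_{k,\ell}^2\le Cn^{-\epsilon}.
$$
By the Hellinger bound for product measures, shifting the prior by $\pm\nu_k$ changes it by $O(Ln^{-\epsilon/2})=o(1)$ in total variation.

**The change in the estimand.** Write $\theta_k(\xi)=\theta_{s_k}(\lambda^\xi)$. The shift changes each $F_\ell$ by $O(L/\sqrt n)$ in total variation. The remainder in the first-order expansion of $\theta_k$ is therefore $O(L^2/n)$. By (S1) and (1), uniformly in $k$ and in $\xi$ in the support of the prior,
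$$
\pm\{\theta_k(\xi\pm\nu_k)-\theta_k(\xi)\}=\{1+o(1)\}\frac{\gamma\sigma(s_k)}{\sqrt n}\int_{n^{\epsilon-1/2}}^{n^{-\epsilon}}\frac{du}u\ \ge\ \varrho_k, \tag{S19}
$$
where $\varrho_k=\gamma(1-5\epsilon)\sigma(s_k)L/\sqrt n$ and $n$ is large.

**The likelihood ratios.** For the data available at $s_k$, the likelihood ratio of $\xi\pm\nu_k$ to $\xi$ is $\exp(\sum\varphi_k^\pm)$, where
$$
\varphi_k^\pm=\pm\delta\,1\{b+x\le s_k\}\nu_{k,\ell}(x)-\int_0^{x\wedge(s_k-b)_+}(e^{\pm\nu_{k,\ell}}-1)\lambda_\ell^\xi\,du .
$$
Under $\lambda^\xi$ we have $\langle e^{\varphi_k^\pm}-1\rangle=0$, so this ratio equals $\mathcal E(\varphi_k^\pm)$. Uniformly in $k$ and $\xi$,
$$
\|\varphi_k^\pm\|_\infty\to0,\qquad|\varphi_k^\pm|\le\{\gamma+o(1)\}|\psi_k|+C\bar\chi,\qquad\langle(\varphi_k^\pm)^2\rangle\le\{\gamma^2+o(1)\}L .
$$
The inequality $\gamma^2<4\kappa^*$ says exactly that $\gamma<\sqrt2$ and $\lim\gamma^2L/\log K<2$. Hence Lemma S2 applies. Note also that $\varphi_k^\pm$ vanishes when $b>n^{-\epsilon}$.

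Fix an integer $m$ and divide $I$ into $m$ equal intervals. Let $\mathcal K_i$ index the cutoffs in the second half of the $i$th interval. Lemma S2, with $j=\lfloor\epsilon\log n\rfloor$ and $f_k=1\{k\in\mathcal K_i\}$, gives
$$
\sup_\xi E_\xi\Big|\frac1{|\mathcal K_i|}\sum_{k\in\mathcal K_i}\mathcal E(\varphi_k^\pm)-1\Big|\to0. \tag{S20}
$$

**The halving argument.** Let $A_i(\xi)$ be the event that $|\tilde\theta_k-\theta_k(\xi)|<\varrho_k$ for all $k\in\mathcal K_1\cup\dots\cup\mathcal K_i$. Let $A_0$ be the whole sample space.

Take $k\in\mathcal K_i$. The event $A_{i-1}(\xi)$ is determined by the data at $s_k$. For large $n$, the shift $\nu_k$ changes the hazards only after all cutoffs in $\mathcal K_1\cup\dots\cup\mathcal K_{i-1}$. Since $\theta_s$ depends only on the hazards on $[0,s]$, we have $A_{i-1}(\xi\pm\nu_k)=A_{i-1}(\xi)$.

By (S19), the inequality $\pm\{\tilde\theta_k-\theta_k(\xi\pm\nu_k)\}\ge0$ excludes $A_i(\xi)$. A change of measure therefore gives
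$$
E_\xi\big[\mathcal E(\varphi_k^\pm);A_{i-1}(\xi)\setminus A_i(\xi)\big]\ge\Pr\nolimits_{\xi\pm\nu_k}\big[A_{i-1}(\xi\pm\nu_k),\ \pm\{\tilde\theta_k-\theta_k(\xi\pm\nu_k)\}\ge0\big].
$$
Let $\bar P$ be the joint law of $\xi$ and the data. Integrate over the prior. By near shift-invariance, the right side becomes
$$
\bar P\big[A_{i-1},\ \pm\{\tilde\theta_k-\theta_k(\xi)\}\ge0\big]+o(1),
$$
uniformly in $k$. The events for the two signs together cover $A_{i-1}$. Adding the two inequalities, averaging over $k\in\mathcal K_i$ and using (S20), we obtain
$$
2\bar P(A_{i-1}\setminus A_i)\ge\bar P(A_{i-1})-o(1).
$$
Hence $\bar P(A_i)\le\frac12\bar P(A_{i-1})+o(1)$, and so $\bar P(A_m)\le2^{-m}+o(1)$.

Consequently, for some hazard in $\mathcal H_n$, an error of at least $\varrho_k$ occurs at some cutoff with probability at least $1-2^{-m}-o(1)$. The integer $m$ is arbitrary. The ratio $\varrho_k/\rho_n(s_k)=\gamma(1-5\epsilon)/(2\sqrt{\kappa^*})$ exceeds $1-\varepsilon$ for suitable $\gamma$ and $\epsilon$. This proves the theorem. ∎

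## S8 Proof of Proposition 5

The patients with a failure observed by $s_+$ form a Poisson process that is independent of the remaining patients. On $\{b+x\le s_+\}$, its intensity in group $\ell$ is
$$
\pi_\ell(1-\eta_\ell)\cdot n\,r(b)\,G(x-)\,db\,F_a(dx),
$$
where $G$ and $F_a$ are common to the groups. Only the first factor depends on $\ell$. Given the entry and failure times of these patients and all data on the remaining patients, their labels are therefore independent and identically distributed. The invariance follows, and with it the validity of the permutation test. ∎
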